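\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\core}{\mathrm{core}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\shred}{\mathtt{shred}}

\title{Public Qubits Can Replace Secret Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player with bounded memory is `closed book' if her memory is hidden from her opponent, and `open book' if he knows it at all times. Magen and Naor studied this distinction in the mirror game. In streaming it is the distinction between black-box and white-box adversaries. For a classical player, opening the book can increase the memory exponentially.

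We show that with quantum memory the increase is only an additive logarithm. Here open book means that the opponent sees every coin flip and every measurement outcome, so he knows the exact state vector of the memory, but he cannot measure it himself. In any game with classical moves and $\ell$-bit transcripts, a closed book strategy with $m$ bits or qubits, and no secret random oracle, can be turned into an open book strategy with $m+O(\log \ell)$ qubits whose worst-case probability of losing is at most twice as large. The logarithmic term is necessary. As a consequence, polylogarithmically many qubits suffice to approximate the second moment of a polynomially long stream of insertions and deletions against an unbounded white-box adversary. Classically this takes linear memory.

Secret oracles do have to be excluded. In the mirror game on $2n$ numbers, which is easy with such an oracle, an unbounded opponent can hold any first player with $m$ qubits to a drawing probability of $2^{m-\Omega(n)}$.
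\end{abstract}

\section{Introduction}

In the mirror game of Garg and Schneider~\cite{GS}, Alice and Bob alternately name numbers from $\{1,\ldots,2n\}$, starting with Alice. Whoever repeats a number loses, and the game is drawn when the numbers run out. Bob stays safe by answering along a fixed perfect matching, while a deterministic Alice needs $\Omega(n)$ bits of memory. Feige~\cite{Feige} showed that $O(\log^3 n)$ bits let her draw with high probability if she also has a \emph{secret random oracle}, that is, a long hidden random string that is not charged to her memory.

Magen and Naor~\cite{MN} isolated the role of secrecy. Their \emph{open book} Alice may flip coins, but Bob sees her memory and all the coins flipped so far. They proved that she needs linear memory. They also asked for which games, in general, a lower bound for deterministic players extends to open book players.

The same issue arises in streaming, where Bob's moves are updates and Alice's moves are estimates. Suppose that the stream is over a universe of size $n$ and that Bob sees only the estimates (the closed book, or \emph{black-box}, case). Then polylogarithmic memory suffices to approximate the number of distinct elements under insertions~\cite{BJWY}, and the second moment under insertions and deletions~\cite{GLWYZ}. If an unbounded Bob also sees the memory (the \emph{white-box} case), Ajtai et al.~\cite{ABJ} showed that both tasks require $\Omega(n)$ bits.

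These results suggest that a player with little memory must have something to hide. We show that secret memory is needed only when the memory is classical.

\subsection*{An Open Book Alice with Qubits}

Let Alice's memory consist of qubits, while the moves remain classical. We call her open book if Bob knows her strategy and is told the outcome of every coin flip and every measurement. She may not throw anything away unobserved: to erase a qubit she has to measure it, and Bob learns the result. Her memory is therefore always in a pure state, and an unbounded Bob knows every one of its amplitudes.

As in the classical model, Bob does not know future outcomes and does not act on Alice's memory. In particular he may not measure it. (If he could measure all of it after each round, she would be a classical open book player.) This is the notion of full information that Ben-Or and Hassidim~\cite{BH} use for quantum Byzantine agreement.

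Our main result applies to every finite game with classical moves. Suppose that transcripts have $\ell$ bits, and that a closed book Alice with $m$ bits or qubits loses with probability at most $\delta$ against every Bob. She may flip secret coins at any time, but she has no secret oracle. Then
\begin{center}
\emph{an open book Alice with $m+O(\log \ell)$ qubits loses with probability at most $2\delta$}
\end{center}
against every Bob (Theorem~\ref{thm-main} and Corollary~\ref{cor-main}). The overhead does not depend on $\delta$, and there is no computational assumption. When the original Alice is a classical program, there is also a fast version with additive error, which spends logarithmically many Clifford gates on each bit that she overwrites (Theorem~\ref{thm-fast}).

Thus, for quantum players, the general question of Magen and Naor has the same answer for open books as for closed ones, up to an additive logarithm. In streaming, every black-box robust algorithm without a secret oracle becomes a white-box robust quantum algorithm. For the two problems above this gives an unconditional exponential advantage of quantum over classical memory (Corollary~\ref{cor-stream}).

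We then show two limits of the main theorem. An overhead of $\frac12\log\ell-O(1)$ qubits is necessary for some quantum strategies (Theorem~\ref{thm-tight}). And the theorem cannot be extended to secret oracles: in the mirror game an Alice with $m$ qubits, even a closed book one, draws with probability at most $2^{m-\Omega(n)}$ against a suitable unbounded Bob (Theorem~\ref{thm-mirror}).

\paragraph{Outline of the construction:}
It is easy to hide a coin in plain view, by holding the state $(\ket0+\ket1)/\sqrt2$ and not measuring it. The difficulty is to \emph{forget} the coin, which a player with little memory must do again and again. Suppose that Alice has computed the AND of two such coins and wants to erase them. Measuring them in the standard basis reveals the AND. Measuring them in the Hadamard basis makes the branches interfere. If both outcomes are $0$, she is left with $(3\ket0+\ket1)/\sqrt{10}$, and Bob knows that the AND now equals $1$ with probability $1/10$ and not $1/4$.

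We give Alice one extra register of logarithmic size, which we call the \emph{shredder}. Before she measures a qubit in the Hadamard basis, she uses it to control a publicly chosen random unitary on the shredder. The two branches become nearly orthogonal, so they hardly interfere and the outcome is a nearly fair coin. This works whatever the current state of the shredder is. Hence the shredder never has to be emptied, and the same few qubits absorb all the erasures of the game.

\paragraph{Earlier work:}
Replacing secret coins by unmeasured qubits is the idea of Ben-Or and Hassidim~\cite{BH}. The closest general result is due to Li, Sun and Zhu~\cite{LSZ}, who convert private-channel Byzantine agreement protocols into full information quantum ones. Their players keep all intermediate states, and they point out that their reduction does not preserve space. Yakary{\i}lmaz~\cite{Yak} showed that a space-bounded verifier with a small public quantum register can emulate several particular private-coin proof systems. Quantum fingerprints~\cite{BCWW} test equality with no secrets.

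If Alice draws all her coins at the start and stores them, it is enough to keep this seed in superposition. That does not cover general strategies. Chakrabarti and Stoeckl~\cite{CS} proved that robust algorithms with a stored seed can need exponentially more memory than those that keep drawing fresh coins. The algorithm of~\cite{GLWYZ} also draws and discards sketches throughout the stream.

The shredder combines known ingredients. Erasing by a Hadamard measurement is standard when the erased bit is a function of the remaining ones (see~\cite{Gidney}). Our fast version uses a controlled quantum one-time pad~\cite{AMTW}, with a public key. A random partial measurement is also the tool behind state merging~\cite{HOW}, where it preserves the entire reduced state of another system. Doing that here could require $m$ extra qubits. We preserve only the probabilities of transcripts, by a union bound in the style of Newman~\cite{Newman}. The bound is applied to a Johnson--Lindenstrauss map built from Hadamard matrices and random signs~\cite{AC}, which absorbs one tensor factor at a time, much as in~\cite{AKK}.

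\section{Probabilistic Preliminaries}

\subsection{Random signs}

Logarithms are to base $2$. Let $K=2^k$, and index the standard basis $\ket u$ of $\C^K$ by $u\in\{0,1\}^k$. The Hadamard transform $H$ has entries $H_{uv}=(-1)^{u\cdot v}/\sqrt K$. For $s\in\{\pm1\}^K$ let $D_s$ be the diagonal matrix with diagonal $s$. We write $\mathcal H$ for an arbitrary finite-dimensional Hilbert space, and let $K\times K$ matrices act on $\mathcal H\otimes\C^K$ through the last factor.

\begin{definition}
A \emph{uniform} sign vector is a uniformly random element of $\{\pm1\}^K$. A \emph{linear} sign vector is given by $s_u=(-1)^{\alpha\cdot u}$ for a uniformly random $\alpha\in\{0,1\}^k$. A \emph{uniform pair} (respectively, \emph{linear pair}) is the pair of unitary matrices
$$W_0=H,\qquad W_1=D_tHD_s,$$
where $s$ and $t$ are independent uniform (respectively, linear) sign vectors.
\end{definition}

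We need the following case of Bonami's hypercontractive inequality; see~\cite[Theorem 9.21]{OD}.

\begin{theorem}\label{thm-bonami}
If $Z$ is a real polynomial of degree at most $2$ in independent uniform signs and $q\ge2$, then $(\E|Z|^q)^{1/q}\le(q-1)(\E Z^2)^{1/2}$.
\end{theorem}

\begin{claim}\label{claim-step}
Fix $a,b\in\mathcal H\otimes\C^K$. Let $\lambda=\|a\|^2+\|b\|^2$ and $\Delta=2\,\mathrm{Re}\langle W_0a,W_1b\rangle$, so that $\|W_0a\pm W_1b\|^2=\lambda\pm\Delta$.
\begin{enumerate}
\item For a linear pair, $\E|\Delta|\le\lambda/\sqrt K$.
\item For a uniform pair and $q\ge2$, $\Pr\big[|\Delta|>2q\lambda/\sqrt K\big]\le2^{-q}$.
\end{enumerate}
\end{claim}

\begin{proof}
Write $Ha=\sum_ua_u\otimes\ket u$ and $b=\sum_vb_v\otimes\ket v$. Then
$$\Delta=\sum_{u,v}c_{uv}\,t_us_v,\qquad\text{where } c_{uv}=2H_{uv}\,\mathrm{Re}\langle a_u,b_v\rangle .$$
For both kinds of sign vector, $\E[s_vs_{v'}]=0$ when $v\ne v'$, and likewise for $t$. Hence
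$$\E\Delta^2=\sum_{u,v}c_{uv}^2\le\frac4K\sum_{u,v}\|a_u\|^2\|b_v\|^2=\frac4K\|a\|^2\|b\|^2\le\frac{\lambda^2}K .$$
This gives the first part. For a uniform pair, Theorem~\ref{thm-bonami} gives $\E|\Delta|^q\le(q\lambda/\sqrt K)^q$, and the second part follows from Markov's inequality.
\end{proof}

\subsection{Fingerprints}

Let $(W^j_0,W^j_1)$, for $j=1,\ldots,G$, be independent uniform pairs. The \emph{fingerprint} of a binary string $w_1\cdots w_j$ is the unit vector
$$f(w_1\cdots w_j)=W^j_{w_j}\cdots W^1_{w_1}\ket{0^k}\in\C^K .$$
We will take $K$ far smaller than $2^G$. Still, in any one linear combination the fingerprints are likely to behave like an orthonormal system.

\begin{claim}\label{claim-finger}
Let $q\ge2$, $0<\eps\le1$ and $\sqrt K\ge4qG/\eps$. Fix vectors $v_w\in\mathcal H$ for $w\in\{0,1\}^G$. With probability at least $1-G2^{-q}$,
$$e^{-\eps}\sum_w\|v_w\|^2\le\Big\|\sum_wv_w\otimes f(w)\Big\|^2\le e^{\eps}\sum_w\|v_w\|^2 .$$
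\end{claim}

\begin{proof}
For $0\le j\le G$ define
$$\Phi_j=\sum_{w\in\{0,1\}^G}v_w\otimes\ket{w_{j+1}\cdots w_G}\otimes f(w_1\cdots w_j).$$
Then $\|\Phi_0\|^2=\sum_w\|v_w\|^2$, and $\Phi_G$ is the vector in the claim. Let $a$ and $b$ be the components of $\Phi_{j-1}$ with $w_j=0$ and $w_j=1$, with the factor $\ket{w_j}$ removed. They depend only on the first $j-1$ pairs, and
$$\|\Phi_{j-1}\|^2=\|a\|^2+\|b\|^2,\qquad \Phi_j=W^j_0a+W^j_1b .$$
Put $\theta=\eps/(2G)$, so that $2q/\sqrt K\le\theta\le1/2$. By Claim~\ref{claim-step}, except with probability $2^{-q}$,
$$(1-\theta)\|\Phi_{j-1}\|^2\le\|\Phi_j\|^2\le(1+\theta)\|\Phi_{j-1}\|^2 .$$
Take a union bound over $j$, and note that $(1+\theta)^G\le e^\eps$ and $(1-\theta)^G\ge e^{-2\theta G}=e^{-\eps}$.
\end{proof}

\section{Games with Quantum Memory}

\subsection{Strategies and memory}

A \emph{game} has $T$ rounds. In round $i$ Bob announces $y_i\in Y_i$ and Alice answers $x_i\in X_i$. These sets are finite, and a set of size one means that the player passes. The \emph{transcript} $h=(y_1,x_1,\ldots,y_T,x_T)$ determines whether Alice loses. The \emph{length} of the game is the least integer $\ell\ge2$ such that there are at most $2^\ell$ transcripts. As in~\cite{MN}, Alice knows the round number and is charged for the memory that she carries between rounds. (Our construction preserves work space as well.)

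\begin{definition}\label{def-strategy}
A \emph{strategy with $m$ qubits} gives, for every round $i$, an integer $g_i\ge0$ and $2^m\times2^m$ matrices $A^{i,y}_{x,w}$, for $y\in Y_i$, $x\in X_i$ and $w\in\{0,1\}^{g_i}$, such that for every $y$
$$\sum_{x,w}(A^{i,y}_{x,w})^*A^{i,y}_{x,w}=I .$$
The memory starts in $\ket{0^m}$. If it is in the state $\psi$ when Bob announces $y$ in round $i$, then Alice obtains the outcome $(x,w)$ with probability $\|A^{i,y}_{x,w}\psi\|^2$. She answers $x$, and her new state is $A^{i,y}_{x,w}\psi$, normalized. We call $w$ the \emph{record} of the round, and $G=\sum_ig_i$ the \emph{record length}.
\end{definition}

The record holds everything that the round produces other than the move and the new state: coins, measurement outcomes and erased data.

\begin{definition}
Bob knows Alice's strategy and is computationally unbounded. In \emph{closed book} play his moves may depend on the earlier moves and on his own coins. In \emph{open book} play they may also depend on the records of all earlier rounds.
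\end{definition}

In open book play Bob can compute the current state $\psi$ exactly. In closed book play, Definition~\ref{def-strategy} covers all quantum operations on $m$ qubits with classical input and output, including private coins, mixed states and the discarding of qubits. Moreover, we may then assume that $g_i\le2m$, since a completely positive map on $m$ qubits has a representation with at most $4^m$ Kraus operators~\cite[Section 2.2]{Watrous}.

A \emph{classical} strategy with $m$ bits moves from memory $\sigma$ to memory $\sigma'$ and answers $x$ with some probability $p_i(x,\sigma'\mid y,\sigma)$. It is the special case
$$w=(\sigma,\sigma'),\qquad A^{i,y}_{x,w}=\sqrt{p_i(x,\sigma'\mid y,\sigma)}\;\ket{\sigma'}\bra\sigma .$$
Here showing the record is the same as showing the memory, so we recover the usual open book and white-box models. Magen and Naor also let Alice reread past public coins for free. Our strategies do not need this, and our lower bound for the mirror game allows it.

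\subsection{Bob's view}

Given a transcript $h$ and a full record $w\in\{0,1\}^G$, let $v_{h,w}$ be the vector obtained by applying the corresponding $T$ matrices, in order and without normalizing, to $\ket{0^m}$. We call $(h,w)$ the \emph{view} of Bob in open book play.

To express that a record is useless, we compare it with random bits. For a Bob $B$ who expects to see a record, let $B^\circ$ be the Bob who runs $B$ in closed book play and hands him fresh uniform bits in its place. The view of $B^\circ$ consists of the transcript and these bits. The next observation follows by multiplying the conditional probabilities of the rounds.

\begin{observation}\label{obs-view}
Let $B$ be deterministic. Let $\chi_B(h,z)$ be $1$ if each move of Bob in $h$ is the one that $B$ makes after seeing the preceding parts of $h$ and $z\in\{0,1\}^G$, and $0$ otherwise. The view $(h,z)$ has probability
$$\chi_B(h,z)\,\|v_{h,z}\|^2\quad\text{for }B,\qquad\text{and}\qquad\chi_B(h,z)\,2^{-G}\sum_w\|v_{h,w}\|^2\quad\text{for }B^\circ .$$
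\end{observation}

\section{Opening Alice's Book}

Alice adds to her memory a register of $k$ qubits, the shredder, which starts in $\ket{0^k}$. It is never measured or reset. Whenever the original strategy would erase a qubit in private, she runs the following procedure on that qubit.

\begin{tcolorbox}
\textbf{Alice's procedure $\shred$, with public sign vectors $s$ and $t$}
\begin{enumerate}
\item Controlled on the qubit being $1$, apply $D_s$ to the shredder.
\item Apply $H$ to the shredder.
\item Controlled on the qubit being $1$, apply $D_t$ to the shredder.
\item Apply a Hadamard gate to the qubit, measure it, and show Bob the outcome $z$. If $z=1$ flip the qubit, so that it ends in $\ket0$.
\end{enumerate}
\end{tcolorbox}

\begin{observation}\label{obs-shred}
Suppose that the state before $\shred$ is $\ket0\otimes a+\ket1\otimes b$, where the first factor is the qubit to be erased. Then outcome $z$ leaves the other registers in the unnormalized state $\big(W_0a+(-1)^zW_1b\big)/\sqrt2$.
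\end{observation}

In Section~\ref{sec-fast} we use linear signs to open the book of a classical Alice quickly. In Section~\ref{sec-main} we use uniform signs to handle every Alice and to make the error multiplicative.

\subsection{A Classical Alice, with Additive Error}\label{sec-fast}

To keep track of time and work space, we describe Alice by a \emph{program on $m$ bits}. The bits start at $0$, and the program is a fixed sequence of instructions of four kinds:
\begin{enumerate}
\item receive Bob's next move in a read-only register;
\item apply a NOT, controlled-NOT or Toffoli gate to the memory, possibly with controls in that register;
\item announce a memory bit as the next bit of Alice's move;
\item \emph{overwrite} a memory bit with $0$ or with a fresh secret coin.
\end{enumerate}
A strategy computed by randomized Boolean circuits of bounded fan-in can be put in this form, with a constant factor more gates and a constant number of extra bits.

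The \emph{opened program} runs on $m$ qubits and the shredder. It receives the same moves and applies the same gates. It announces a bit by measuring the qubit in the standard basis. To overwrite a bit, it flips $2k$ public coins $(\alpha,\beta)$ and runs $\shred$ with the linear sign vectors that they define. If the new value should be a coin, it then applies a Hadamard gate to the cleared qubit. The record of the overwrite is $(\alpha,\beta,z)$.

For linear signs, a controlled $D_s$ is a product of at most $k$ controlled-$Z$ gates. So an overwrite costs $O(k)$ Clifford gates and one measurement. Each public coin is used once and need not be stored.

\begin{theorem}\label{thm-fast}
Consider a classical program on $m$ bits with $G\ge1$ overwrites. Let $0<\eps\le1/2$ and $k=\lceil2\log(G/\eps)\rceil$. The opened program uses $m+k$ qubits. For every Bob $B$, the view of $B$ in open book play against the opened program is within statistical distance $\eps$ of the view of $B^\circ$ in closed book play against the original program.
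\end{theorem}

\begin{proof}
For $0\le j\le G$ define the experiment $\mathcal E_j$ as follows. Run the opened program against $B$ until $j$ overwrites have been completed. Then secretly measure the $m$ memory qubits in the standard basis and continue with the classical program, showing $B$ a uniformly random triple $(\alpha,\beta,z)$ at every later overwrite. Thus $\mathcal E_0$ produces the view of $B^\circ$.

A standard basis measurement commutes with instructions of the first three kinds. So in $\mathcal E_j$ the secret measurement can be postponed until just before overwrite $j+1$, or until the end if $j=G$. In particular $\mathcal E_G$ produces the view of $B$ against the opened program.

We compare $\mathcal E_{j-1}$, with its measurement postponed, and $\mathcal E_j$. They are identical until just before overwrite $j$. Fix everything that has been announced or recorded by then. This fixes Alice's state, which we write as
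$$\sum_{\tau\in\{0,1\}^{m-1}}\big(\ket0\otimes\ket\tau\otimes a_\tau+\ket1\otimes\ket\tau\otimes b_\tau\big),\qquad a_\tau,b_\tau\in\C^K,$$
where the first factor is the qubit to be overwritten. Let $\lambda_\tau$ and $\Delta_\tau$ be the quantities of Claim~\ref{claim-step} for $a_\tau$ and $b_\tau$. Then $\sum_\tau\lambda_\tau=1$.

In both experiments the classical program resumes with the measured value $\tau$ in the other $m-1$ bits, and with $0$ or an independent fair coin in the overwritten bit. The shredder is not used again. So in both, the rest of the view is the same random function of $(\alpha,\beta,z,\tau)$.

In both experiments $(\alpha,\beta)$ is uniform. Given $(\alpha,\beta)$, the pair $(z,\tau)$ has probability $\lambda_\tau/2$ in $\mathcal E_{j-1}$. By Observation~\ref{obs-shred} it has probability $(\lambda_\tau+(-1)^z\Delta_\tau)/2$ in $\mathcal E_j$. By Claim~\ref{claim-step}, the statistical distance is at most
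$$\frac12\sum_\tau\E|\Delta_\tau|\le\frac1{2\sqrt K}.$$
Summing over $j$ gives $G/(2\sqrt K)\le\eps$.
\end{proof}

Note that $B^\circ$ is as efficient as $B$. Up to the error $\eps$, the theorem therefore also preserves guarantees that hold only against efficient opponents, such as that of the cryptographic mirror game strategy of Menuhin and Naor~\cite{MeN}.

\subsection{Any Alice, with Multiplicative Error}\label{sec-main}

The proof above uses the fact that the future of a classical program depends only on the result of one fixed measurement. Against a quantum Alice, Bob can look at the record and then choose moves that determine which measurement she performs. We handle all his choices together, by showing that a single sequence of signs is good for every transcript and every record.

Fix a strategy $A$ with $m$ qubits and record length $G$, and fix pairs $(W^j_0,W^j_1)$ for $j=1,\ldots,G$. The new strategy $A'$ keeps the record of each round unmeasured and shreds its bits in order, using the $j$th pair for the $j$th bit of the full record. Formally, let $g=g_i$ and $j=g_1+\cdots+g_{i-1}$. For $z\in\{0,1\}^g$ define
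\begin{equation}\label{eq-new}
{A'}^{\,i,y}_{x,z}=2^{-g/2}\sum_{w\in\{0,1\}^g}(-1)^{z\cdot w}\;A^{i,y}_{x,w}\otimes W^{j+g}_{w_g}\cdots W^{j+1}_{w_1}.
\end{equation}
Let $v_{h,w}$ and $v'_{h,z}$ be the unnormalized final states of $A$ and $A'$.

\begin{claim}\label{claim-formula}
The matrices in~\eqref{eq-new} form a strategy with $m+k$ qubits and record length $G$. For every transcript $h$ and every $z\in\{0,1\}^G$,
$$v'_{h,z}=2^{-G/2}\sum_{w\in\{0,1\}^G}(-1)^{z\cdot w}\,v_{h,w}\otimes f(w).$$
\end{claim}

\begin{proof}
Fix $i$ and $y$, and omit them from the notation. The average of $(-1)^{z\cdot(w+w')}$ over $z$ vanishes unless $w=w'$, and the matrices $W^j_b$ are unitary. Therefore
$$\sum_{x,z}(A'_{x,z})^*A'_{x,z}=\sum_{x,w}A_{x,w}^*A_{x,w}\otimes I=I .$$
To get the formula, multiply the matrices~\eqref{eq-new} of the $T$ rounds, expand, and apply the product to $\ket{0^m}\otimes\ket{0^k}$.
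\end{proof}

So the shredder holds, in superposition, a fingerprint of everything that the original Alice has erased.

\begin{theorem}\label{thm-main}
Let $A$ be a strategy with $m$ qubits and record length $G\ge1$ in a game of length $\ell$, and let $0<\eps\le1$. There is a strategy $A'$ with
$$m+\left\lceil2\log\frac{4G(\ell+2G)}{\eps}\right\rceil$$
qubits such that for every Bob $B$ and every view $(h,z)$,
$$e^{-\eps}\Pr_{A,B^\circ}[h,z]\;\le\;\Pr_{A',B}[h,z]\;\le\;e^{\eps}\Pr_{A,B^\circ}[h,z].$$
Here $A'$ plays open book and $A$ plays closed book.
\end{theorem}

\begin{proof}
Let $q=\ell+2G$ and $k=\lceil2\log(4qG/\eps)\rceil$, and choose $G$ independent uniform pairs. For each $(h,z)$, apply Claim~\ref{claim-finger} to the vectors $(-1)^{z\cdot w}v_{h,w}$. These vectors are defined by $A$ alone and do not depend on the pairs. By Claim~\ref{claim-formula}, except with probability $G2^{-q}$,
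\begin{equation}\label{eq-good}
e^{-\eps}\,2^{-G}\sum_w\|v_{h,w}\|^2\le\|v'_{h,z}\|^2\le e^{\eps}\,2^{-G}\sum_w\|v_{h,w}\|^2 .
\end{equation}
There are at most $2^{\ell+G}$ views, and $2^{\ell+G}\cdot G2^{-q}=G2^{-G}\le1/2$. Hence some choice of the pairs satisfies~\eqref{eq-good} for all views. Fix it, and let $A'$ be the resulting strategy. Bob knows the pairs in advance, as part of $A'$.

For a deterministic $B$, multiply~\eqref{eq-good} by $\chi_B(h,z)$ and use Observation~\ref{obs-view}. For a randomized $B$, average over his coins.
\end{proof}

The construction can be carried out without searching for good signs. Suppose that $A$ is a circuit on $m$ qubits, work space included, that consists of unitary gates, announced measurements and $G$ resets. By Observation~\ref{obs-shred}, $A'$ is the same circuit with every reset replaced by $\shred$. If we increase $q$ by $\log(1/\zeta)$, random signs satisfy~\eqref{eq-good} for all views except with probability $\zeta$. So Alice can flip the signs in public as she goes, apply one multiply controlled phase flip for each, and forget them. This takes $O(k)$ more work qubits and $O(kK)=\poly(\ell,G,1/\eps,\log(1/\zeta))$ gates per reset.

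\begin{corollary}\label{cor-main}
Suppose that in a game of length $\ell$, Alice has a closed book strategy with $m$ bits or qubits that loses with probability at most $\delta$ against every Bob. Then she has an open book strategy with $m+O(\log\ell)$ qubits that loses with probability at most $2\delta$ against every Bob. The implied constant is absolute.
\end{corollary}

\begin{proof}
A round in which both players pass can be merged with a neighboring round, so we may assume that $T\le\ell$. We may also assume that $m\le\ell$. Indeed, with $\ell$ classical bits Alice can store the transcript so far, and draw each move from its conditional distribution under the original strategy. Finally, in closed book play we may take $g_i\le2m$, so that $1\le G\le2\ell^2$ (adding a dummy bit if $G=0$). Apply Theorem~\ref{thm-main} with $\eps=\ln2$, and sum over the views in which Alice loses.
\end{proof}

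\subsection{White-Box Streaming}

A streaming problem is a game in which Bob announces updates to a vector in $\mathbb Z^n$, and Alice loses if any of her answers is wrong. We consider streams of $\poly(n)$ updates, each of magnitude at most $\poly(n)$, and answers of at most $\poly(n)$ bits. Then $\ell=\poly(n)$. By Corollary~\ref{cor-main}, any black-box robust algorithm that uses $m$ bits and no secret oracle yields a white-box robust one with $m+O(\log n)$ qubits. If the algorithm is a program of polynomial length, Theorem~\ref{thm-fast} achieves this with an $O(\log n)$ factor more gates and an additional error of $1/\poly(n)$.

Let $F_0$ be the number of nonzero coordinates of the vector, and $F_2$ the sum of their squares. Black-box robust algorithms with $\poly(1/\eps,\log n)$ bits maintain a $(1+\eps)$-approximation at all times, with high probability, for $F_0$ under insertions~\cite{BJWY} and for $F_2$ under insertions and deletions~\cite[Theorem 1.3]{GLWYZ}. Corollary~\ref{cor-main} now gives the following.

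\begin{corollary}\label{cor-stream}
For streams of length $\poly(n)$, there are open book quantum algorithms with $\poly(1/\eps,\log n)$ qubits that maintain a $(1+\eps)$-approximation of $F_0$ under insertions, and of $F_2$ under insertions and deletions. Against every computationally unbounded adversary, all their answers are correct with probability at least $2/3$.
\end{corollary}

For a small enough constant $\eps$, a classical white-box algorithm needs $\Omega(n)$ bits for either problem, even without deletions~\cite[Theorem 1.9]{ABJ}.

\section{What Public Qubits Cannot Do}

\subsection{The Logarithmic Overhead Is Necessary}

In the \emph{palindrome game} Bob announces $2n$ bits $a_1,\ldots,a_n,b_n,\ldots,b_1$, one in each round. Alice passes until the last round, when she must say whether $a=b$. The game has length $2n+1$. Winter~\cite{Winter} showed that mixed states can identify a message with half as many qubits as pure states. We use a version of this phenomenon in which the message arrives one bit at a time.

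We need concentration of measure on the unitary group; see~\cite[Theorem 5.17]{Meckes}.

\begin{theorem}\label{thm-haar}
There is a constant $c>0$ with the following property. Let $V$ be a Haar random $d\times d$ unitary matrix, $d\ge4$, and let $\varphi$ be a real function that is $L$-Lipschitz in the Frobenius norm. Then $\Pr[\varphi(V)\ge\E\varphi(V)+r]\le\exp(-cdr^2/L^2)$ for all $r>0$.
\end{theorem}

\begin{theorem}\label{thm-tight}
In the palindrome game, some closed book Alice with $\frac12\log n+O(1)$ qubits loses with probability at most $1/10$ against every Bob. An open book Alice who loses with probability at most $1/3$ against every Bob needs at least $\log n-3$ qubits.
\end{theorem}

\begin{proof}
For the upper bound, let $d\ge32$ be a power of two, and let $P$ be the projection onto the first $d/32$ basis vectors of $\C^d$. Alice secretly starts in a random one of these vectors. She has fixed unitary matrices $V_{i,0}$ and $V_{i,1}$ for each $i$. On reading $a_i$ she applies $V_{i,a_i}$, and on reading $b_i$ she applies $V_{i,b_i}^{-1}$. At the end she measures $\{P,I-P\}$ and says ``equal'' on the first outcome. If $V$ is the product of all the matrices applied, this happens with probability $\varphi(V)^2$, where
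$$\varphi(V)=\sqrt{32/d}\;\|PVP\|_F .$$
If $a=b$ then $V=I$ and she is right.

Choose the matrices independently from the Haar measure. If $a_i\ne b_i$, then $V_{i,a_i}$ occurs exactly once in the product, so $V$ is Haar distributed. Then $\E\varphi(V)^2=1/32$, and hence $\E\varphi(V)<0.2$. The function $\varphi$ is $\sqrt{32/d}$-Lipschitz, so Theorem~\ref{thm-haar} gives
$$\Pr[\varphi(V)\ge0.3]\le\exp(-cd^2/3200).$$
For some $d=O(\sqrt n)$ this is less than $4^{-n}$. By a union bound, some choice of the matrices has $\varphi(V)^2<1/10$ for all $a\ne b$.

For the lower bound, let an open book Alice have memory of dimension $d=2^m$. For every $a$, some record of the first $n$ rounds leaves her in a state $\psi_a$ from which she errs with probability at most $1/3$ for \emph{every} $b$. Otherwise Bob would announce $a$, read the record and choose a bad $b$, and she would lose with probability greater than $1/3$.

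Let $a'\ne a$. On the continuation $b=a$, she says ``equal'' with probability at least $2/3$ from $\psi_a$ and at most $1/3$ from $\psi_{a'}$. These probabilities differ by at most $2\|\psi_a-\psi_{a'}\|$, so $\|\psi_a-\psi_{a'}\|\ge1/6$. The open balls of radius $1/12$ around the $2^n$ vectors $\psi_a$ are therefore disjoint, and they lie in a ball of radius $13/12$ in $\mathbb R^{2d}$. Comparing volumes gives $2^n\le13^{2d}<2^{8d}$.
\end{proof}

\subsection{A Secret Oracle Cannot Be Replaced: The Mirror Game}

Recall that with a secret oracle Alice draws the mirror game, with high probability, using $O(\log^3n)$ bits~\cite{Feige}. We show that without the oracle she needs $\Omega(n)$ qubits, even in closed book play. Classical strategies with private memory, which are asked about in~\cite{GS,MN,CS}, are a special case.

Bob plays in two phases. The first is the random opening of Magen and Naor: each player makes $\kappa=\lfloor n/2\rfloor$ moves, and Bob always picks a uniformly random unused number. For a set $U$ of the even size $2n-2\kappa$, let $\mu(U)$ be the probability that Alice survives this phase and that $U$ is the set of unused numbers. If all earlier moves are distinct and outside $U$, then Bob's $i$th move is outside $U$ with probability $\frac{2\kappa-2i+1}{2n-2i+1}\le\frac12$. Hence
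\begin{equation}\label{eq-mu}
\mu(U)\le2^{-\kappa}\qquad\text{and}\qquad\sum_U\mu(U)\le1 .
\end{equation}
We call $\mu(U)$ the \emph{weight} of $U$, and write $\mu(\F)$ for the total weight of a family $\F$.

Alice moves first in the second phase. As in~\cite{GS,MN}, Bob uses parity to make her the first to name a doubtful number. The next claim takes the place of the Oddtown theorem in their arguments. For a nonempty family $\F$, let $\core(\F)$ be the intersection of its members, and let $\F_u$ consist of the members that contain $u$.

\begin{claim}\label{claim-parity}
If every member of $\F$ has even size and $\core(\F)$ has odd size, then there is a number $u$ such that $\F_u$ is nonempty and $\core(\F_u)$ has even size.
\end{claim}

\begin{proof}
Fix $V\in\F$ and let $C=\core(\F)$. For $u\in V$ let $C_u=\core(\F_u)$. Then $C\cup\{u\}\subseteq C_u\subseteq V$, and $v\in C_u$ implies $C_v\subseteq C_u$. Call $u,v\in V$ equivalent if $C_u=C_v$. Every $C_u$ is a union of equivalence classes, and $C$ is a single class.

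Since $|V\setminus C|$ is odd, some class other than $C$ has odd size. Among the elements of such classes, choose $u$ with $|C_u|$ minimal. The set $C_u$ consists of $C$, the class of $u$, and further classes whose elements $v$ satisfy $C_v\subsetneq C_u$. By minimality these further classes have even size. So $|C_u|$ is even.
\end{proof}

Bob knows the true set $U$. He nevertheless keeps a family $\F$ of candidates, and consults $U$ only by asking himself questions. Let $\eta=2^{-300}$. Below, ``played'' means played in the second phase, and all choices follow a fixed tie-breaking rule that does not depend on $U$.

\begin{tcolorbox}
\textbf{Bob's strategy $B_U$ for the second phase}

Start with $\F=\{V:\mu(V)>0\}$. Whenever Alice plays a number $v$ and does not lose, replace $\F$ by $\F_v$ and answer as follows.
\begin{enumerate}
\item As long as every number in $\core(\F)$ has been played, ask a question about $U$, and keep in $\F$ only the sets that give the same answer as $U$.
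\begin{itemize}
\item If some $u,v$ satisfy $0<\mu(\F_u\setminus\F_v)<\eta\,\mu(\F)$, ask the \emph{rare question} ``is $u\in U$ and $v\notin U$?''
\item Otherwise take $u$ from Claim~\ref{claim-parity}, and ask the \emph{parity question} ``is $u\in U$?''
\end{itemize}
\item Play a number in $\core(\F)$ that has not been played.
\end{enumerate}
\end{tcolorbox}

At all times $U\in\F$, and $\core(\F)$ contains all the played numbers. At Bob's turn an odd number of them have been played, so Claim~\ref{claim-parity} applies whenever he needs it. Every question has both answers among the members of $\F$: a rare question because $\eta<1$, and a parity question because $\core(\F_u)\ne\core(\F)$. So every question shrinks $\F$, and Step~1 ends. Bob then plays an unused number, so he never loses.

Call a strategy of Alice for the second phase \emph{blind} if her moves depend only on the moves of that phase and on coins that are independent of $U$. There is no limit on her memory. For the next three statements, fix a deterministic blind Alice. The \emph{run} on $U$ is the sequence of moves, questions and answers when she plays against $B_U$, up to but excluding a losing move. Induction on its steps gives the following.

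\begin{observation}\label{obs-run}
At any point of a run, $\F$ consists of exactly those sets of positive weight whose runs agree with it up to that point.
\end{observation}

\begin{claim}\label{claim-many}
For $j\ge1$, let $M_j$ be the total weight of the sets whose runs contain at least $j$ parity questions answered ``yes''. Then $M_j\le(1-\eta)^{j-1}$.
\end{claim}

\begin{proof}
We have $M_1\le1$, so it suffices to show that $M_{j+1}\le(1-\eta)M_j$. By Observation~\ref{obs-run}, the families reached just after the $j$th such answer partition the sets counted by $M_j$. Consider one of these families. It has the form $\F_u$, where $\F$ admitted no rare question, and $C=\core(\F_u)$ has even size.

As long as Alice plays inside $C$, the family does not change. Bob asks no questions during this time, since at his turn an odd number of elements of $C$ have been played. So the runs of all members of $\F_u$ agree until the game ends or Alice names some $v\notin C$. Only the members that contain $v$ can go on to another question.

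Since $v\notin C$, we have $\mu(\F_u\setminus\F_v)>0$. Since $\F$ admitted no rare question, it follows that $\mu(\F_u\setminus\F_v)\ge\eta\,\mu(\F)\ge\eta\,\mu(\F_u)$. Summing over the families completes the proof.
\end{proof}

The remaining sets have short descriptions. The encoding is in the spirit of Kleitman and Winston~\cite{KW}.

\begin{claim}\label{claim-few}
The sets whose runs end in a draw and contain at most $n/50$ parity questions answered ``yes'' have total weight at most $2^{-n}+2^{1-n/6}$.
\end{claim}

\begin{proof}
The sets with $\mu(U)<2^{-3n}$ have total weight at most $2^{2n}\cdot2^{-3n}=2^{-n}$. Let $U$ be any other set as in the claim. During its run $\mu(\F)$ starts at no more than $1$, never increases, and stays at least $2^{-3n}$. A rare question answered ``yes'' multiplies it by less than $2^{-300}$. So there are at most $n/100$ such questions.

There are $4n$ statements of the forms ``$u\in U$'' and ``$v\notin U$''. Every question is a conjunction of one or two of them. Let $S(U)$ be the set of statements that occur in questions answered ``yes''. Then $|S(U)|\le2\cdot n/100+n/50=n/25$.

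The set $S(U)$ determines $U$. Replay the run, answering ``yes'' exactly when all the statements of the question lie in $S(U)$. This answer is always correct. If the true answer is ``yes'', its statements lie in $S(U)$ by definition. If it is ``no'', one of them is false, and $S(U)$ holds only true statements. Since the run ends in a draw, $U$ is the set of numbers played in it.

The number of such sets $U$ is thus at most $\sum_{i\le n/25}\binom{4n}i\le(100e)^{n/25}\le2^{n/3}$. By~\eqref{eq-mu}, their total weight is at most $2^{n/3-\kappa}\le2^{1-n/6}$.
\end{proof}

\begin{theorem}\label{thm-mirror}
There is a constant $\gamma>0$ such that the following holds for all large $n$. For every strategy of Alice with $m$ qubits in the mirror game on $2n$ numbers, some computationally unbounded Bob wins with probability at least $1-2^{m-\gamma n}$ in closed book play. This remains true if Alice also has free access to all past public coins.
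\end{theorem}

\begin{proof}
By Claims~\ref{claim-many} and~\ref{claim-few}, there is a constant $\gamma>0$ such that for large $n$, every deterministic blind Alice satisfies
\begin{equation}\label{eq-blind}
\sum_U\mu(U)\Pr[\text{she draws against }B_U]\le(1-\eta)^{\lfloor n/50\rfloor}+2^{-n}+2^{1-n/6}\le2^{-2\gamma n}.
\end{equation}
A randomized blind Alice is a mixture of deterministic ones, since she can sample in advance her answer to every history. So she satisfies~\eqref{eq-blind} too.

Now let Bob play the two phases against the given Alice. Condition on the whole first phase, including its record. She enters the second phase with a unit vector $\psi$ and with Bob's last move $y$. Her probability of drawing against $B_U$ is a sum of terms $\|M\psi\|^2$, where $M$ ranges over the products of her matrices along drawn plays. It therefore equals $\bra\psi E_{U,y}\ket\psi$ for a positive semidefinite matrix $E_{U,y}$ that depends only on $U$ and $y$. We have
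$$\bra\psi E_{U,y}\ket\psi\le\mathrm{tr}\,E_{U,y}\le\sum_{y'=1}^{2n}\;\sum_{\sigma\in\{0,1\}^m}\bra\sigma E_{U,y'}\ket\sigma .$$
For fixed $y'$ and $\sigma$, the term on the right is the drawing probability of an Alice who starts the second phase from $\ket\sigma$ with input $y'$, whatever $U$ is. The distribution of each of her moves depends only on the earlier moves of the phase, so she is blind. Averaging over the first phase and using~\eqref{eq-blind}, we find that the probability of a draw is at most $2n\cdot2^m\cdot2^{-2\gamma n}\le2^{m-\gamma n}$ for large $n$. In all other cases Bob wins.

If Alice can reread past public coins, condition on those flipped in the first phase. Bob knows them and defines $\mu$ conditionally on them, and~\eqref{eq-mu} still holds. Later public coins are independent of $U$, so they count as coins of the blind Alice.
\end{proof}

\section{Further Work}

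Theorem~\ref{thm-tight} rules out an overhead of $o(\log\ell)$, but in that example the closed book player already has $\Theta(\log\ell)$ qubits. We do not know whether the length of the game matters when the memory is much smaller. Can every closed book strategy with $O(1)$ bits be opened, with a small constant additive error, using a number of qubits that does not depend on $\ell$?

\medskip\noindent
\textbf{Quantum moves and many players:} Our union bound is over classical transcripts. In the protocols of~\cite{BH,LSZ} the players exchange qubits, and a Byzantine adversary can seize the registers of a player, which would include her shredder. Can the reduction of Li, Sun and Zhu be made to preserve space against such an adversary?

\medskip\noindent
\textbf{Lower bounds for robust streaming:} By Corollary~\ref{cor-main}, a lower bound against a quantum algorithm whose state the adversary knows exactly is also a lower bound, up to an additive logarithm, against black-box algorithms without a secret oracle. This removes the need to learn a hidden state, at the price of dealing with amplitudes. It would be interesting to obtain a new classical lower bound in this way.

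\medskip\noindent
\textbf{The constant in the mirror game:} The constant $\gamma$ in Theorem~\ref{thm-mirror} is tiny, and we made no attempt to optimize it. About $n$ bits suffice for a deterministic Alice~\cite{MN}. Can qubits save her a constant fraction of them?

\end{document}
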